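# A NEARLY OPTIMAL DESCENT METHOD FOR CONVEX PROBLEMS OF UNKNOWN GEOMETRY IN UMD BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We study convex minimization over a bounded convex set in a UMD Banach space, such as $L_q$ with $1<q<\infty$. The cost function is Lipschitz or smooth with respect to an unknown continuous seminorm. We construct a single deterministic descent method which, on balls, matches every randomized first-order method that knows the seminorm and the degree of smoothness, up to logarithmic factors and a constant of the space. Only oracle calls are counted. Combined with regularization, the method converges in norm. Uniform convexity of the space cannot replace the UMD property.

## 1. Introduction

Many problems of optimal control and many inverse problems have the form

$$\min_{x\in D} f(x),\tag{1.1}$$

where $D$ is a closed convex subset of a Banach space $E$ and $f$ is convex. Ali [1] combined descent with regularization to obtain strongly convergent methods for (1.1). That paper leaves the auxiliary function free, so that the user can fit it to $f$. It reports rapid convergence on an ill-posed control problem, without proving a rate, and it proposes nondifferentiable problems as the next step. This raises two questions. How fast is a method that is fitted to the cost function in the best possible way? Can a method do the fitting by itself?

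We describe the geometry of $f$ by a seminorm $p$ and a modulus $\omega$:

$$f(x+h)\le f(x)+\langle g(x),h\rangle+\omega(p(h))\qquad\forall x\in D,\ h\in E,\tag{1.2}$$

where $g(x)$ is a subgradient. Linear $\omega$ covers Lipschitz functions, and quadratic $\omega$ covers smooth ones. In ill-posed problems $p$ is typically much weaker than the norm. For example, $p(h)$ may be the size of the state produced by the control $h$.

When $p$ is the norm, the optimal rates in the standard spaces are well understood [11, 20], and level methods adapt to $\omega$ [13, 14]. For other $p$, Srebro and Sridharan [23] bounded the complexity of Lipschitz problems from below by the fat-shattering dimension. Sridharan [24, Section 10.1.2] asked whether this dimension determines the complexity.

Bullins, Guzmán, Martínez-Rubio, and Molina [5] recently gave an upper bound in terms of the larger *sequential* dimension, with rates at best of order $1/N$ after $N$ calls. They showed that the two dimensions agree up to logarithms for pairs of $\ell_q$-norms. Efficient methods for such pairs are given in [17], and a known Euclidean metric on a general domain is treated in [16]. These methods need to know $p$. Adaptation to an unknown Hessian spectrum has been studied in Euclidean space, for quadratic costs and for costs with Lipschitz Hessian [15]. In online learning, Foster, Rakhlin, and Sridharan [9] used the UMD property to adapt to the Rademacher average of the observed gradients. For gradients of constant size, that average gives at best the rate $N^{-1/2}$.

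In this paper we answer both questions, up to logarithms, for balls of UMD spaces and arbitrary continuous seminorms. Our method uses neither $p$ nor $\omega$.

* Suppose that some randomized method, designed for given $p$ and $\omega$, guarantees accuracy $\varepsilon$ on a ball with $N\ge2$ calls. Then ours reaches accuracy $C_E\,\varepsilon\log N$, with $N$ times a squared logarithm of calls (Corollary 5.2). For Lipschitz problems the factor $\log N$ is absent. The proof gives a positive answer, up to logarithms, to Sridharan's question for UMD balls.
* If $\omega(t)=Kt^{1+\nu}$, $0\le\nu\le1$, and the shattering scales of $p$ are of order $j^{-s}$, the error is $O(N^{-\nu-s(1+\nu)})$. On balls this order is optimal for $\nu=0$, and optimal up to one logarithm otherwise. For a class containing the control problem of [1], it is $O(N^{-4})$.
* Regularization gives strong convergence and loses only an arbitrarily slowly growing factor in these power rates (Theorem 4.4).
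* In some uniformly convex spaces no deterministic method has these guarantees (Theorem 5.3).

The construction joins Burkholder's extremal functions [6], as in [9], with the method of inscribed ellipsoids [25]. It bounds the number of cuts by a determinant formed from the observed subgradients. Acceleration follows because a determinant does not change when its rows are replaced by their successive differences.

## 2. Geometry of optimization problems

This section fixes the setting and estimates determinants in terms of $p$. Logarithms are natural, $\log_+=\max\{\log,0\}$, and $C$ denotes absolute constants. Our assumptions are the following.

* **(A1)** $E$ is a real UMD space, $D$ is closed and convex, and $0\in D\subset\{x:\|x\|\le R\}$.
* **(A2)** $f:E\to\mathbb R$ is convex and continuous. An oracle call at $x$ returns $f(x)$ and a subgradient $g(x)$. Inequality (1.2) holds with a continuous seminorm $p$ and a modulus $\omega$.

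A *modulus* is a function with $\omega(0)=0$ such that, for $t>0$, the ratio $\omega(t)/t$ is positive and nondecreasing and $\omega(t)/t^2$ is nonincreasing. We write

$$f^*=\min_D f,\qquad f_x(z)=f(x)+\langle g(x),z-x\rangle,\qquad p^*(a)=\sup_{p(h)\le1}\langle a,h\rangle\quad(a\in E^*).$$

For a finite, possibly empty, list $u=(d_1,\dots,d_l)$ in $E$, put $\|u\|_\gamma^2=\mathbb E\|\sum_j\gamma_jd_j\|^2$, where the $\gamma_j$ are independent standard Gaussian variables.

The UMD property means that changing the signs of the differences of an $E$-valued martingale multiplies its $L_2$-norm by at most a constant. Such a space is reflexive, its dual has nontrivial type, and its Gaussian sums are dominated in $L_2$ by the corresponding Rademacher sums; see [12]. Averaging over the changes of sign gives a constant $\beta\ge1$, depending only on $E$, such that

$$\mathbb E\,\|(d_1,\dots,d_l)\|_\gamma^2\le\beta^2\,\mathbb E\Big\|x+\sum_{j=1}^l\sigma_jd_j\Big\|^2.\tag{2.1}$$

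Here $x\in E$ is arbitrary, the $\sigma_j$ are independent uniform signs, and $d_j$ may depend on $\sigma_1,\dots,\sigma_{j-1}$. This is a Gaussian form of one of Garling's one-sided UMD inequalities [10].

The *shattering scale* $m_k$ is the supremum of the numbers $r\ge0$ for which there are $a_1,\dots,a_k\in E^*$, with $p^*(a_i)\le1$, such that

$$\forall\sigma\in\{-1,1\}^k\quad\exists x:\quad\|x\|\le1,\quad\langle a_i,x\rangle=r\sigma_i\quad(i\le k).\tag{2.2}$$

The sequence $(m_k)$ is nonincreasing. It is, up to normalization, the inverse function of the fat-shattering dimension. Since (2.2) gives $\|\sum\sigma_ia_i\|\ge rk$ for all signs, the nontrivial type of $E^*$ implies $m_k\to0$. Hence

$$H(\tau)=\sum_{j\ge1}\log_+(m_j/\tau)<\infty\qquad(\tau>0).$$

For $a=(a_1,\dots,a_n)$ in $E^*$ and a list $u$, let $M(a,u)$ be the matrix $(\langle a_i,d_j\rangle)$, and put

$$\Gamma(a,u)=I+M(a,u)M(a,u)^\top,\qquad L(a,u)=\log\det\Gamma(a,u).$$

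The next estimate is in the spirit of the entropy bounds of [18].

**LEMMA 2.1.** *If all $p^*(a_i)$ are finite and $M=M(a,u)$, then*

$$\det(MM^\top)^{1/2}\le\prod_{i=1}^n\big(3\,m_{\lceil i/8\rceil}\,p^*(a_i)\,\|u\|_\gamma\big).$$

*Proof.* We may assume that the rows of $M$ are independent and that $p^*(a_i)=\|u\|_\gamma=1$. Let $r$ be the least distance from a row to the span of the other rows. By induction on $n$, it suffices to prove $r\le3m_{\lceil n/8\rceil}$. The first row has length at most $\|a_1\|\le m_1$, which settles the case $n\le8$.

Let $n>8$. The columns $\xi_i$ of $M^\top(MM^\top)^{-1}$ satisfy $M\xi_i=e_i$ and $|\xi_i|\le1/r$. Define $U:\mathbb R^l\to E$ by $Ue_j=d_j$. The symmetric set $A=\{\xi:\|U\xi\|\le\sqrt2\}$ has Gaussian measure at least $1/2$. By symmetry, its translate $A+w$ has measure at least $\frac12e^{-|w|^2/2}$.

Put $w_\sigma=\frac r2\sum_i\sigma_i\xi_i$. The average of $|w_\sigma|^2$ over $\sigma$ is at most $n/4$. By Jensen's inequality, the measures of the sets $A+w_\sigma$ add up to at least $2^{n-1}e^{-n/8}$. So one point lies in $A+w_\sigma$ for all $\sigma$ in a set $S$ with

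$$|S|\ge2^{n-1}e^{-n/8}>2^ne^{-9n/32}\ge\sum_{j\le n/8}\binom nj.$$

The last step is Hoeffding's inequality. By the Sauer–Shelah lemma [22], there is a set $J$ of more than $n/8$ coordinates on which $S$ realizes every sign pattern.

Given a pattern on $J$, choose $\sigma,\sigma'\in S$ realizing it and its negative. The point $x=U(w_\sigma-w_{\sigma'})/2$ has norm at most $\sqrt2$, and $\langle a_i,x\rangle=r\sigma_i/2$ for $i\in J$. Therefore $r\le2\sqrt2\,m_{|J|}\le3m_{\lceil n/8\rceil}$. □

**PROPOSITION 2.2.** *Let $b_0=0$, and let $b=(b_1,\dots,b_T)$ satisfy $\sum_{i=1}^Tp^*(b_i-b_{i-1})\le v$. Then, for every $\tau>0$ and every list $u$,*

$$L(b,u)\le16H(\tau)+3\big(9\tau^2v^2T\|u\|_\gamma^2\big)^{1/3}.\tag{2.3}$$

*Proof.* The number $\det(I+MM^\top)$ is the sum of all principal minors of $MM^\top$, including the empty one. The minor with indices $i_1<\dots<i_n$ is unchanged if its functionals are replaced by $b_{i_1},b_{i_2}-b_{i_1},\dots,b_{i_n}-b_{i_{n-1}}$. The values of $p^*$ on these have sum at most $v$, and so product at most $(v/n)^n$. Also $\prod_{i\le n}m_{\lceil i/8\rceil}\le\tau^ne^{8H(\tau)}$. By Lemma 2.1, the minor is at most $e^{16H(\tau)}(3\tau v\|u\|_\gamma/n)^{2n}$.

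There are at most $T^n/n!$ minors of order $n$. With $y^3=9\tau^2v^2T\|u\|_\gamma^2$, the whole sum is at most $e^{16H(\tau)}\sum_n(y^n/n!)^3\le e^{16H(\tau)+3y}$. □

**LEMMA 2.3.** *Under (A2), for $x,y\in D$ and $\rho>0$,*

$$\rho\,p^*(g(x)-g(y))\le f(y)-f_x(y)+\omega(\rho).\tag{2.4}$$

*Proof.* We have $f_x(y+h)\le f(y+h)\le f(y)+\langle g(y),h\rangle+\omega(p(h))$. Rearrange and take the supremum over $p(h)\le\rho$. □

Since $f(y)-f_x(y)\le\omega(p(y-x))$, the lemma shows that $g$ is bounded on $D$. We let $G$ be any bound for $\|g\|$ on $D$. The method does not use $G$.

## 3. Properties of the auxiliary problem

We now build an auxiliary function that changes with the observed subgradients. The first ingredient comes from Burkholder's construction [6]. We write $(u,d)$ for the list $u$ with $d$ appended.

**LEMMA 3.1.** *Under (A1), there is a real function $\psi(x,u)$ such that*

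$$\psi(x,\emptyset)\ge0,\qquad\psi(x,u)\le\beta^2\|x\|^2-\|u\|_\gamma^2,\tag{3.1}$$

$$2\psi(x,u)\le\psi(x+d,(u,d))+\psi(x-d,(u,d)).\tag{3.2}$$

*Proof.* Put

$$\psi(x,u)=\inf\ \mathbb E\Big[\beta^2\Big\|x+\sum_{j=1}^l\sigma_jd_j\Big\|^2-\|(u,d_1,\dots,d_l)\|_\gamma^2\Big],$$

where the infimum runs over $l\ge0$ and all $d_j$ as in (2.1). Inequality (2.1) and the choice $l=0$ give (3.1).

Take martingales starting at $x+d$ and $x-d$, and pad them with zero differences to a common length. They form one martingale starting at $x$ with first difference $\sigma_1d$. This proves (3.2). Finally, (3.1), (3.2), and induction on the length of $u$ show that $\psi>-\infty$. □

In a Hilbert space one can take $\beta=1$ and $\psi(x,u)=\|x\|^2-\sum_j\|d_j\|^2$.

Fix an integer $T\ge1$. Let $h_1,h_2,\dots$ be continuous affine functions, called *cuts*, with linear parts $a_1,a_2,\dots$. Write $\Gamma_t(u)$ and $L_t(u)$ for $\Gamma$ and $L$ formed from $a_1,\dots,a_t$. On the convex set $D_t=\{x\in D:h_i(x)<1,\ i\le t\}$ define

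$$V_t(x,u)=\max\big\{\log\det Q:\ 0\prec Q\preceq\Gamma_t(u),\ \ Q_{ii}\le(1-h_i(x))^2\ \ (i\le t)\big\},\tag{3.3}$$

$$B_t(x,u)=2L_t(u)-V_t(x,u),\qquad\Phi_t(x)=\sup_u\Big\{\frac{T\,\psi(x,u)}{10\beta^2R^2}+B_t(x,u)\Big\}.\tag{3.4}$$

For $t=0$ we take $V_0=L_0=0$.

The empty list shows that $\Phi_t\ge0$. The function $\Phi_t$ is also finite on $D_t$. Indeed, $V_t(x,u)\ge2\sum_i\log\min\{1,1-h_i(x)\}$, and $L_t(u)$ grows at most logarithmically in $\|u\|_\gamma$, so (3.1) applies.

The auxiliary problem is to minimize $\Phi_t$ over $D_t$. A *center* for $h_1,\dots,h_t$ is a point $c\in D_t$ with $\Phi_t(c)\le\inf_{D_t}\Phi_t+1/100$. Centers exist whenever $D_t\ne\emptyset$, and we fix a rule for choosing one. This requires no oracle call.

The next lemma adapts the volume argument of the method of inscribed ellipsoids [25].

**LEMMA 3.2.** *Let $c\in D_t$, $c'\in D_{t+1}$, and $h_{t+1}(c)\ge5$. Put $\bar c=(c+c')/2$ and $d=(c-c')/2$. Then, for every list $u$ and $u^+=(u,d)$,*

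$$B_t(\bar c,u)+\log\tfrac98\le\tfrac12B_t(c,u^+)+\tfrac12B_{t+1}(c',u^+).\tag{3.5}$$

*Proof.* Let $\delta=(\langle a_i,d\rangle)_{i\le t}$ and $\Gamma=\Gamma_t(u)$, so that $\Gamma_t(u^+)=\Gamma+\delta\delta^\top$. Put

$$X=L_t(u^+)-L_t(u),\qquad Y=L_{t+1}(u^+)-L_t(u^+).$$

The Schur complement formula gives

$$e^Y=\min_{\alpha\in\mathbb R^t}\Big\{1+|\alpha|^2+\sum_{w\in u^+}\Big\langle a_{t+1}-\sum_{i\le t}\alpha_ia_i,\ w\Big\rangle^2\Big\}.\tag{3.6}$$

The expression in braces is the quadratic form of $\Gamma_{t+1}(u^+)$ at $(-\alpha,1)$. In particular, $Y\ge0$.

Let $Q$ and $\widehat Q$ attain $V_t(c,u^+)$ and $V_{t+1}(c',u^+)$, and let $Q'$ be the leading $t\times t$ block of $\widehat Q$. Since $\widehat Q\preceq\Gamma_{t+1}(u^+)$, the same formula yields

$$\log\det\widehat Q\le\log\det Q'+Y.\tag{3.7}$$

We first construct an admissible matrix at $\bar c$. Write $Q=WW^\top$ and $Q'=W\Lambda^2W^\top$ with $\Lambda=\operatorname{diag}(\lambda_j)\succ0$, and set

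$$P_1=\tfrac14W(I+\Lambda)^2W^\top,\qquad P_2=W\Lambda W^\top+\delta\delta^\top.$$

Let $s_i=1-h_i(c)$ and $s_i'=1-h_i(c')$. Then

$$(1-h_i(\bar c))^2=\tfrac14(s_i+s_i')^2=s_is_i'+\delta_i^2.$$

This number bounds $(P_1)_{ii}$ by the triangle inequality, and $(P_2)_{ii}$ by the Cauchy–Schwarz inequality. Moreover,

$$P_1,P_2\preceq\tfrac12(Q+Q')+\delta\delta^\top\preceq\widetilde\Gamma:=\Gamma+2\delta\delta^\top.$$

Let $P$ be whichever of $P_1,P_2$ has the larger determinant. Then $\log\det P=\frac12\log\det Q+\frac12\log\det Q'+Z$, where

$$Z=\max\Big\{\sum_j\log\frac{(1+\lambda_j)^2}{4\lambda_j},\ \ \log\big(1+\delta^\top(W\Lambda W^\top)^{-1}\delta\big)\Big\}\ge0.$$

Put $F=\Gamma^{-1}-\widetilde\Gamma^{-1}\succeq0$ and $\bar Q=(P^{-1}+F)^{-1}$. Then $\bar Q\preceq P$ and $\bar Q\preceq\Gamma$, so $\bar Q$ is admissible for $V_t(\bar c,u)$. Also

$$\frac{\det P}{\det\bar Q}=\det(I+F^{1/2}PF^{1/2})\le\det(I+\widetilde\Gamma F)=1+2\delta^\top\Gamma^{-1}\delta\le e^{2X}.$$

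Together with (3.7), this gives

$$V_t(\bar c,u)\ge\tfrac12V_t(c,u^+)+\tfrac12V_{t+1}(c',u^+)+Z-2X-\tfrac12Y.$$

Since $L_t(u^+)+L_{t+1}(u^+)-2L_t(u)=2X+Y$, it remains to prove that $Z+Y/2\ge\log\frac98$.

This is clear if $Y>\log2$. Otherwise, let $\alpha$ attain (3.6), and put $s=1-h_{t+1}(c')>0$. The $\widehat Q$-norm of $(-\alpha,1)$ is at most $\sqrt2$, and that of the last basis vector is at most $s$. Hence $(\alpha^\top Q'\alpha)^{1/2}\le s+\sqrt2$. Also, (3.6) gives $|\langle a_{t+1},d\rangle-\alpha^\top\delta|\le1$, so

$$2\alpha^\top\delta\ge h_{t+1}(c)-h_{t+1}(c')-2\ge s+2.$$

In particular, this case cannot occur for $t=0$. The Cauchy–Schwarz inequality now gives $\delta^\top Q'^{-1}\delta\ge1/4$.

If some $\lambda_j\le1/2$, the first term in $Z$ is at least $\log\frac98$. If not, then $W\Lambda W^\top\preceq2Q'$, and the second term is at least $\log\frac98$. □

**PROPOSITION 3.3.** *Let (A1) hold. Suppose that, for $t=1,\dots,T$, the cut $h_t$ is at least $5$ at some center for $h_1,\dots,h_{t-1}$. Suppose also that some $z\in D$ satisfies $h_t(z)\le0$ for all $t\le T$. Then there is a list $u$ with*

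$$L_T(u)>\frac T{20}\Big(1+\frac{\|u\|_\gamma^2}{\beta^2R^2}\Big).\tag{3.8}$$

*Proof.* Let $c$ be the center at which $h_{t+1}\ge5$, and let $c'\in D_{t+1}$. Combining (3.2) with (3.5) and taking the supremum over $u$, we get

$$2\Phi_t\big((c+c')/2\big)+2\log\tfrac98\le\Phi_t(c)+\Phi_{t+1}(c').$$

Therefore

$$\inf_{D_{t+1}}\Phi_{t+1}\ge\inf_{D_t}\Phi_t+2\log\tfrac98-\tfrac1{100}>\inf_{D_t}\Phi_t+\tfrac15,$$

and so $\Phi_T(z)>T/5$. The identity matrix is admissible in (3.3) at $z$, so $V_T(z,u)\ge0$ for all $u$. By (3.1), some list satisfies

$$\frac T{10}\Big(1-\frac{\|u\|_\gamma^2}{\beta^2R^2}\Big)+2L_T(u)>\frac T5.$$

This is (3.8). □

## 4. Descent method for convex optimization

The algorithm keeps a feasible point $y$ and a lower bound $l$ for $f^*$. Like a level method [14], it works in phases. It tries a short step from $y$ toward a center, and either accepts the step or records a cut. Averaging combined with small gradient differences is also the source of acceleration in [7].

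**ALGORITHM 4.1.**

*Step 1.* Set $y=0$ and $l=f(0)-R\|g(0)\|$.

*Step 2 (new phase).* Set $\Delta=f(y)-l$, and stop if $\Delta=0$. Set $\lambda=l+\Delta/4$ and $T=2$.

*Step 3 (new run).* Delete all cuts.

*Step 4.* Take a center $c$ for the current cuts and the current $T$. Call the oracle at $x=y+(c-y)/T$. Set $e=f(y)-f(x)$ and $\eta=f_x(c)-\lambda$.

*Step 5.* If $e<\eta/T$, go to Step 6. Otherwise set $y=x$. Then go to Step 2 if $f(y)\le l+3\Delta/4$, and to Step 4 if not.

*Step 6.* Add the cut $h=5(f_x-\lambda)/\eta$. If no point of $D$ makes all cuts nonpositive, set $l=\lambda$ and go to Step 2. Otherwise, if there are $T$ cuts, double $T$ and go to Step 3. If there are fewer, go to Step 4.

The algorithm depends only on $E$, $D$, and $R$. To state its cost, put $C_0=10^6$ and let $n(\varepsilon)$ be the least integer $k\ge1$ for which some $\tau>0$ satisfies

$$H(\tau)\le k,\qquad k\,\omega(C_0\beta R\tau/k)\le\varepsilon.\tag{4.1}$$

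This number is finite, because $H(\tau)<\infty$ and $k\omega(t/k)\le\omega(t)$.

**THEOREM 4.2.** *Let (A1) and (A2) hold. Then Algorithm 4.1 is well defined, $f(y)$ never increases, and $l\le f^*$. For $0<\varepsilon\le RG$, the inequality $f(y)-l\le\varepsilon$ holds after at most*

$$C\sum_{j=0}^{J}\Big(n\big((4/3)^j\varepsilon\big)+\log\frac{\beta RG}{\varepsilon}\Big),\qquad J=\Big\lfloor\log_{4/3}\frac{RG}\varepsilon\Big\rfloor,\tag{4.2}$$

*oracle calls.*

*Proof.* At Step 4 we have $f(y)-\lambda>\Delta/2$. Put $b=f(y)-f_x(y)\ge0$. Since $f_x$ is affine,

$$f(x)=(1-1/T)(f(y)-b)+f_x(c)/T.$$

Thus $e+\eta/T=(f(y)-\lambda)/T+(1-1/T)b$, and

$$\max\{e,\eta/T\}\ge\tfrac14(\Delta/T+b).\tag{4.3}$$

An accepted step therefore lowers $f(y)$ by at least $\Delta/(4T)$. A cut has $\eta\ge\Delta/4>0$ and $h(c)=5$. Consequently a run uses at most $2T$ calls.

The test in Step 6 ensures that a center exists whenever one is needed. If no point of $D$ makes all cuts nonpositive, then $f>\lambda$ on $D$, so the new lower bound is valid. Each completed phase multiplies $f(y)-l$ by at most $3/4$.

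We now bound $T$ within a phase. Let $k=n(\Delta)$, with $\tau$ as in (4.1). Suppose that a run with $T\ge k$ collects $T$ cuts without ending the phase. By Proposition 3.3, there is a list $u$ with

$$L_T(u)>\frac T{20}(1+\zeta^2),\qquad\zeta=\frac{\|u\|_\gamma}{\beta R}.\tag{4.4}$$

Put $\rho=C_0\beta R\tau/T$. Since $\omega(t)/t$ is nondecreasing, (4.1) gives $\omega(\rho)\le\Delta/T$. By (2.4) and (4.3), every call of the run satisfies

$$p^*(g(x)-g(y))\le\frac4\rho\max\{e,\eta/T\}.\tag{4.5}$$

Let $y_0$ be the starting point of the run, and let $x_i,y_i,\eta_i$ be the values at its $i$th cut. The linear part of this cut is

$$a_i=\theta_i(\bar b+b_i)+q_i,\qquad\theta_i=\frac\Delta{4\eta_i}\in(0,1],$$

where

$$\bar b=\frac{20g(y_0)}\Delta,\qquad b_i=\frac{20(g(y_i)-g(y_0))}\Delta,\qquad q_i=\frac{5(g(x_i)-g(y_i))}{\eta_i}.$$

The decreases $e$ of the accepted steps add up to less than $\Delta/4$. Hence (4.5) gives $\sum_ip^*(b_i-b_{i-1})\le20/\rho$. It also gives $p^*(q_i)\le20/(T\rho)$. So Proposition 2.2 applies to both $(b_i)$ and $(q_i)$ with $v=40/\rho$.

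Let $M,M_0,M_1,M_2$ be the matrices formed from $u$ and the sequences $(a_i)$, $(\bar b,\dots,\bar b)$, $(b_i)$, $(q_i)$. Since $\theta_i\le1$, we have $M^\top M\preceq3\sum_jM_j^\top M_j$. The function $A\mapsto\log\det(I+A)$ is monotone and subadditive on positive semidefinite matrices. Applying (2.3) to the list $\sqrt3\,u$, we obtain

$$L_T(u)\le\log\Big(1+1200\,T\Big(\frac{\beta RG}\Delta\Big)^2\zeta^2\Big)+32k+6T\Big(\frac{43200\,\zeta^2}{C_0^2}\Big)^{1/3}.$$

The last term is at most $T(1+\zeta^2)/40$. Since $\Delta\le RG$, the first term is at most

$$(1+\zeta^2)\Big(\log(1200T)+2\log\frac{\beta RG}\Delta\Big).$$

Comparison with (4.4) gives

$$\frac T{40}<32k+\log(1200T)+2\log\frac{\beta RG}\Delta.$$

Thus every run that fails to end the phase has $T\le C(n(\Delta)+\log(\beta RG/\Delta))$. As $T$ doubles between runs, the cost of the whole phase obeys the same bound with a larger constant.

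Finally, number the phases with $\Delta>\varepsilon$ backwards, starting from $j=0$. Phase $j$ has $(4/3)^j\varepsilon\le\Delta\le RG$. Since $n$ is nonincreasing, summation gives (4.2). □

**COROLLARY 4.3.** *Suppose in addition that $\omega(t)=Kt^{1+\nu}$ with $0\le\nu\le1$, and that $m_j\le Aj^{-s}$ for all $j$, with $s>0$. Put $\kappa=\nu+s(1+\nu)$. Then the number of calls is at most*

$$C_{s,\nu}\Big(\frac{K(\beta RA)^{1+\nu}}\varepsilon\Big)^{1/\kappa}+C\Big(1+\log\frac{\beta RG}\varepsilon\Big)^2.\tag{4.6}$$

*Proof.* Comparison with an integral gives $H(\tau)\le s(A/\tau)^{1/s}$. Taking $\tau=A(s/k)^s$ in (4.1), we get $n(\varepsilon)\le1+C_{s,\nu}(K(\beta RA)^{1+\nu}/\varepsilon)^{1/\kappa}$. Now sum the geometric series in (4.2). □

To obtain strong convergence, we regularize as in [1]. The regularizer need not be differentiable.

* **(B1)** $\varphi:E\to\mathbb R$ is convex, lower semicontinuous, and bounded on $D$. There is a nondecreasing function $\vartheta$, positive on $(0,\infty)$, such that $\varphi(x)+\varphi(y)-2\varphi((x+y)/2)\ge\vartheta(\|x-y\|)$ for $x,y\in D$.

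After adding a constant, we have $0\le\varphi\le S$ on $D$.

**Method.** Put $\varepsilon_i=2^{-i}$, and choose $\mu_i>0$ with $\mu_i\to0$ and $\varepsilon_i/\mu_i\to0$. At stage $i$, apply Algorithm 4.1 in $E\oplus_2\mathbb R$, with origin at $(0,\varphi(0))$, to the problem

$$\min\{f(x)+\mu_it:\ x\in D,\ \varphi(x)\le t\le S\}.$$

Stop when the certified gap is at most $\varepsilon_i$, and let $z^i$ be the first component of the current point.

**THEOREM 4.4.** *Let (A1), (A2), and (B1) hold. Then*

*(i) stage $i$ is finite, and Theorem 4.2 bounds its cost, with $R+S$, $G+\mu_i$, $\varepsilon_i$ in place of $R$, $G$, $\varepsilon$;*

*(ii) $z^i$ converges in norm to the solution $x^*$ of (1.1) with the least value of $\varphi$, and $f(z^i)-f^*=o(\mu_i)$;*

*(iii) under the hypotheses of Corollary 4.3, the first $i$ stages use $O(\varepsilon_i^{-1/\kappa})$ calls.*

*Proof.* Inequality (2.1) holds in $E\oplus_2\mathbb R$ with the same $\beta$. The new cost satisfies (1.2) with the same $\omega$ and the seminorm $(x,t)\mapsto p(x)$, whose shattering scales are again $m_j$. This proves (i) and (iii).

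The point $x^*$ exists and is unique, by reflexivity and (B1). We have

$$0\le f(z^i)-f^*\le\mu_i\big(\varphi(x^*)-\varphi(z^i)\big)+\varepsilon_i.\tag{4.7}$$

Hence $f(z^i)\to f^*$ and $\limsup\varphi(z^i)\le\varphi(x^*)$. Every weak limit point of $(z^i+x^*)/2$ solves (1.1), so $\liminf\varphi((z^i+x^*)/2)\ge\varphi(x^*)$. Now (B1) gives $\vartheta(\|z^i-x^*\|)\to0$ along the indices with $z^i\ne x^*$, and therefore $z^i\to x^*$. Lower semicontinuity yields $\varphi(z^i)\to\varphi(x^*)$, and (4.7) completes the proof. □

The ratio $\mu_i/\varepsilon_i$ may tend to infinity as slowly as we wish.

## 5. Lower bounds

We first bound what can be achieved when $p$ and $\omega$ are known. The proof combines shattered functionals [23], local smoothing of a maximum [11], and gradual disclosure of random signs [4].

**THEOREM 5.1.** *Let $D$ be the ball of radius $R$ in any Banach space, let $p$ be a continuous seminorm, and let $\omega$ be a modulus. Consider a randomized method that makes at most $N$ calls, at arbitrary points of the space, and returns $\hat x\in D$. Put $k=24(N+1)$. Then there is a function satisfying (A2) for which, with probability at least $3/4$,*

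$$f(\hat x)-f^*\ge\frac{k\,\omega(Rm_k/k)}{512(1+\log k)}.\tag{5.1}$$

*If $\omega$ is linear, the factor $1+\log k$ can be omitted.*

*Proof.* We may assume $m_k>0$. Choose $a_1,\dots,a_k$ satisfying (2.2) with $r=m_k/2$. Put $y(x)=\frac4{Rr}(\langle a_i,x\rangle)_{i\le k}$, so that $y(D)\supset[-4,4]^k$. Let $\sigma_i$ be uniform signs and $X_i$ standard exponential variables, all independent. With $q=2+\log k$, define

$$F(y)=\max_i(\sigma_iy_i-X_i),\qquad\widetilde F(y)=\min_z\{F(z)+k\|y-z\|_q^2\}.$$

Then $\widetilde F(-4\sigma)\le-4$. Subgradients of $F$ have $\ell_1$-norm at most $1$, so the minimizing point satisfies $\|y-z\|_\infty\le1/(2k)$.

The function $\widetilde F$ is convex, differentiable, and $1$-Lipschitz in $\ell_\infty$. The first-order remainder of $\|\cdot\|_q^2$ at an increment $h$ is at most $(q-1)\|h\|_q^2$, and $k^{2/q}<8$. Hence the remainder of $\widetilde F$ is at most

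$$\min\{2\|h\|_\infty,\ 8k(1+\log k)\|h\|_\infty^2\}.$$

Put $t_0=Rm_k/(8k)$. Since $\min\{t/t_0,(t/t_0)^2\}\le\omega(t)/\omega(t_0)$, the function

$$f(x)=\frac{k\,\omega(t_0)}{8(1+\log k)}\,\widetilde F(y(x))$$

satisfies (A2). For linear $\omega$ this remains true without the factor $1+\log k$.

At a query with image $y$, we give the method extra information. Lower a threshold from $+\infty$, and disclose each hidden pair $(\sigma_i,X_i)$ when the threshold reaches $|y_i|-X_i$. Let $v$ be the first threshold at which a newly disclosed index has $\sigma_iy_i=|y_i|$. Continue down to $v-1/k$ and stop. If no such index appears, all pairs get disclosed.

The disclosed pairs determine the oracle's answer. Indeed, let $z$ be the minimizing point computed from the disclosed terms alone. Since $\|y-z\|_\infty\le1/(2k)$, no hidden term exceeds their maximum at $z$. So $z$ is also the minimizing point for $F$.

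All that is learned about a hidden index is a lower bound on $X_i$. By lack of memory, the excesses over these bounds remain independent standard exponential variables, and the hidden signs remain independent and uniform. In expectation, a query therefore discloses at most two indices down to $v$. Each remaining index is then disclosed with probability at most $1/k$.

Treat $\hat x$ as one more query. The expected number of disclosed indices is at most $3(N+1)=k/8$, and the expected number with $X_i>5/2$ is below $k/8$. By Markov's inequality, with probability at least $3/4$ some index with $X_i\le5/2$ stays hidden. In that event $v\ge-5/2$ at the last query, so $\widetilde F(y(\hat x))\ge v-1/(2k)\ge-3$.

Since $\omega(t_0)\ge\omega(Rm_k/k)/64$, this gives (5.1) for the random function. Averaging gives a fixed function with the same property. □

**COROLLARY 5.2.** *Let $E$ be a UMD space, and fix $p$ and $\omega$. Suppose that a randomized method with $N$ calls has error at most $\varepsilon$, with probability at least $1/2$, for every function satisfying (A2) on the ball of radius $R$. Then, for every problem satisfying (A1) and (A2) with these $p,\omega,R$, Algorithm 4.1 certifies accuracy $C\beta^2\varepsilon\log(N+2)$ within $C(N+1)\Lambda^2$ calls, where*

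$$\Lambda=\log\Big(3+\frac{\beta RG+\omega(Rm_1)}\varepsilon\Big).$$

*If $\omega$ is linear, the accuracy is $C\beta^2\varepsilon$.*

*Proof.* Put $k=24(N+1)$ and $\varepsilon'=512(1+\log k)\varepsilon$, omitting $1+\log k$ if $\omega$ is linear. Theorem 5.1 gives $k\omega(Rm_k/k)\le\varepsilon'$. Choose $\tau\ge m_k$ with $k\omega(R\tau/k)=\varepsilon'$.

Then $\omega(R\tau)\ge\varepsilon$. If $m_1>\tau$, it follows that $m_1/\tau\le\omega(Rm_1)/\varepsilon$. Hence $H(\tau)\le k\Lambda$. For $k'=\lceil k\Lambda\rceil$, the properties of a modulus give

$$k'\omega(C_0\beta R\tau/k')\le(C_0\beta)^2\varepsilon'.$$

Thus $n((C_0\beta)^2\varepsilon')\le k'$, and Theorem 4.2 applies. If this accuracy exceeds $RG$, Step 1 already certifies it. □

The geometric assumption behind the regularization in [1] is uniform convexity. We now show that it does not suffice for our results. Interpolation is a classical source of uniformly convex spaces without the UMD property; see [21].

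**THEOREM 5.3.** *For each $\theta\in(0,1)$ there is a uniformly convex space $E$ with the following property. Let $T\ge2$ be a power of two, and put $A=T^{\theta/2}(1+\log_2T)$. For every deterministic method making fewer than $T$ calls, there are a Hilbertian seminorm $p\le A\|\cdot\|$ and a convex function, $1$-Lipschitz with respect to $p$, on which the method has error greater than $1/2$ over the unit ball.*

*Proof.* We use complex interpolation [2], and then regard the spaces as real. Let $\mathcal T$ be the tree of sequences of positive integers of lengths $1,\dots,T$. Let $X_1$ be $\ell_2(\mathcal T)$ with the norm $\|x\|_2/\sqrt T$. Let $X_0\subset X_1$ consist of the sums $\sum_\pi c_\pi\mathbf 1_\pi$ over branches $\pi$ with $\sum|c_\pi|<\infty$, normed by the infimum of $\sum|c_\pi|$. Put

$$E_T=[X_0,X_1]_\theta,\qquad q=2/\theta,$$

and let $E$ be the $\ell_q$-sum of the spaces $E_T$.

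The map $(x,y)\mapsto\frac12(x+y,x-y)$ has norm at most $1$ on $\ell_\infty^2(X_0)$ and norm $2^{-1/2}$ on $\ell_2^2(X_1)$. Interpolation gives

$$\Big\|\frac{x+y}2\Big\|^q+\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2$$

in each $E_T$, and hence in $E$. So $E$ is uniformly convex.

Put $h=1+\log_2T$. On $\mathbb C^T$, define the Hilbertian norm

$$|y|_0=\min\Big\{\Big(h\sum_I|c_I|^2\Big)^{1/2}:\ y=\sum_Ic_I\mathbf 1_I\Big\},$$

where $I$ runs over the dyadic intervals. Every index lies in $h$ of them, so $\|y\|_\infty\le|y|_0$. An initial segment is a disjoint union of at most $h$ of them, so its indicator has norm at most $h$.

Two branches meet in an initial segment. Restriction to a branch $\pi$ therefore has norm at most $h$ from $X_0$ to $(\mathbb C^T,|\cdot|_0)$. It has norm $\sqrt T$ from $X_1$ to $\ell_2^T$. The interpolated norm on $\mathbb C^T$ is Hilbertian and dominates $\|\cdot\|_\infty$. We obtain a Hilbertian seminorm $p_\pi$ on $E$ with

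$$\max_{v\in\pi}|x(v)|\le p_\pi(x)\le A\|x\|,$$

where $x(v)$ refers to the component of $x$ in $E_T$.

We choose the branch by a resisting oracle, as in [20]. Let $x_1,\dots,x_T$ be the queries, the last being the output, and put $\delta=1/(4T)$. On receiving $x_t$, choose a child $v_t$ of $v_{t-1}$ such that $|x_s(v_t)|<\delta/2$ for all $s\le t$. Here $v_0$ is the empty sequence. The choice is possible because the coordinates are square summable. Put

$$f(x)=\max_{t\le T}\big(-\operatorname{Re}x(v_t)-t\delta\big).$$

At $x_s$, each term with $t>s$ is strictly smaller than the $s$th term. So the oracle can answer from $v_1,\dots,v_s$ alone. For $\pi=(v_1,\dots,v_T)$, the function $f$ is $1$-Lipschitz with respect to $p_\pi$. Finally, $f(x_T)\ge-3/8$, whereas $\|\mathbf 1_\pi\|\le1$ and $f(\mathbf 1_\pi)<-1$. □

If $p$ is known, the subgradient method in this seminorm reaches accuracy $1/2$ in $O(T^\theta\log^2T)$ calls. Moreover, averaging over the signs in (2.2) gives $m_j\le Aj^{-1/2}$. Hence no deterministic method satisfies (4.6) in this space, whatever constant replaces $\beta$.

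## 6. An optimal control example

Let $E=L_q[0,1]$ with $1<q<\infty$, and let $D=\{x:|x(t)|\le1\text{ a.e.}\}$. The state is $(Vx)(t)=\int_0^tx(s)\,ds$. The test problem of [1] is $f(x)=\|Vx\|_2^2$ with $q=2$. More generally, consider costs satisfying (A2) with $p(h)=\|Vh\|_2$ or $p(h)=\|Vh\|_\infty$. We claim that $m_k$ has order $k^{-3/2}$ in the first case and $k^{-1}$ in the second.

For the lower estimates, let $w_i$ be the tent function with slopes $\pm1$ on $[(i-1)/k,i/k]$. The controls $\sum_i\sigma_iw_i'$ lie in $D$. In the first case, the functionals $x\mapsto\langle Vx,w_i\rangle/\|w_i\|_2$ satisfy (2.2) with $r=(12k^3)^{-1/2}$. In the second, the values of $Vx$ at the peaks satisfy it with $r=1/(2k)$. The proof of Theorem 5.1 thus applies to $D$ itself, with these values of $r$.

For the upper estimates we use a theorem of Birman and Solomyak [3]; see also [8]. It states that the image under $V$ of the unit ball of $L_q$ is covered by $2^{k-1}$ balls of radius $O(1/k)$ in the uniform norm. In the second case, (2.2) gives $2^k$ states that are $2r$-separated, so $r=O(1/k)$. In the first case, the functionals are scalar products of $Vx$ with vectors of $L_2$-norm at most $1$. By Hadamard's inequality, they map each covering ball into a set of volume at most $(C_qk^{-3/2})^k$. These sets cover $[-r,r]^k$, so $r=O(k^{-3/2})$.

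Corollary 4.3 and the proof of Theorem 5.1 give the following errors after $N$ calls.

| Cost function | Algorithm 4.1 | Lower bound for the class |
|---|---|---|
| Smooth in the $L_2$-norm of the state | $O(N^{-4})$ | $\Omega(N^{-4}/\log N)$ |
| Lipschitz in the $L_2$-norm of the state | $O(N^{-3/2})$ | $\Omega(N^{-3/2})$ |
| Lipschitz in the uniform norm of the state | $O(N^{-1})$ | $\Omega(N^{-1})$ |

The algorithm is the same in all three rows, and it is not given the state equation. For comparison, the standard guarantees in $L_2$ are $O(N^{-2})$ for smooth costs [19] and $O(N^{-1/2})$ for Lipschitz costs [20].

## 7. Conclusions

On a ball of a UMD space, the shattering scales and the modulus determine the oracle complexity of convex minimization up to logarithmic factors and a constant of the space. One descent method attains this complexity without knowing either, and regularization makes it strongly convergent.

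Three questions are left open. We give no bound on the arithmetic cost of finding a center. We have not shown that the logarithmic factors are necessary. Finally, Theorem 5.3 shows that uniform convexity is insufficient, but it does not show that inequality (2.1) is necessary.
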